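\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Rem}[Theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Global Exact Boundary Controllability for the Generalized Boussinesq Equation with Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider the generalized Boussinesq equation with one boundary control,
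\[
\begin{cases}
\rho(x)y_{tt}=-(\sigma(x)y_{xx})_{xx}+(q(x)y_x)_x-(f(y))_{xx},& t>0,\ x\in(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \sigma(l)y_{xx}(t,l)=u(t),& t>0,
\end{cases}
\]
where $\rho,\sigma\in H^3$ are positive, $q\in H^1$ is nonnegative, and $f$ is a real polynomial with $f(0)=f'(0)=0$. If $\deg f\ge3$, whatever the signs of its coefficients, we prove that any state in $H^1_0\times H^{-1}$ can be steered exactly to any other, in any time $T>0$, with $u\in L^2(0,T)$. The control sends high-frequency waves whose mean stress acts as an interior control. For $f(y)=y^2$ we prove an obstruction: in a short time $T$, a null-control law which is continuous and vanishes at the origin can only be defined on a ball of radius $O(e^{-c/T})$. Global controllability by discontinuous laws is not decided in this quadratic case.

\section{Introduction}
Fix $l>0$ and $T>0$. The generalized ``good'' Boussinesq equation is
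\begin{equation}\label{gb}
y_{tt}+y_{xxxx}-y_{xx}+(f(y))_{xx}=0,\qquad (t,x)\in(0,T)\times(0,l).
\end{equation}
For $f(y)=y^2$ it is the well-posed version of Boussinesq's model of long water waves \cite{Bo}. Higher powers were studied by Bona and Sachs \cite{BS}. For $f(y)=y^d$ with hinged ends, solutions of negative energy blow up in finite time, by Levine's concavity argument \cite{Le}. A control acting on large data must therefore also prevent blow-up.

The boundary controllability of the linear equation goes back to Lions \cite{Li}. Zhang \cite{Zh} treated small solutions of \eqref{gb} on the circle, with a distributed control. Cr\'epeau \cite{Cr} showed that the bending moment at one end controls the linear equation in any time, and the quadratic equation near the origin. Ben Amara and Bouzidi \cite{BB} extended both results to variable coefficients by a spectral analysis. More recently, Laurent, Rivas and Rosier \cite{LRR} obtained local results in spaces of analytic functions.

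The control problem of \cite{BB}, with a general nonlinearity, reads
\begin{equation}\label{sys}
\begin{cases}
\rho y_{tt}=-(\sigma y_{xx})_{xx}+(qy_x)_x-(f(y))_{xx},&(t,x)\in(0,T)\times(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad\sigma(l)y_{xx}(t,l)=u(t),&t\in(0,T),\\
y(0,x)=y^0,\quad y_t(0,x)=y^1,&x\in(0,l).
\end{cases}
\end{equation}
States and controls are real. Throughout, we keep the hypotheses of \cite{BB},
\begin{equation}\label{coef}
\rho,\sigma\in H^3(0,l),\quad q\in H^1(0,l),\qquad \rho>0,\ \ \sigma>0,\ \ q\ge0\ \text{ on }[0,l],
\end{equation}
and we take
\begin{equation}\label{poly}
f(y)=f_2y^2+\dots+f_dy^d,\qquad f_j\in\R,\quad f_d\neq0 .
\end{equation}
We ask whether the restriction to small data can be removed. We know of no published large-data controllability result for \eqref{sys}, even in large time and with constant coefficients.

Our main result, Theorem \ref{main}, is that \emph{for $d\ge3$, System \eqref{sys} is globally exactly controllable in $H^1_0\times H^{-1}$, in every time $T>0$, with controls in $L^2(0,T)$}. Thus the linear theorem of \cite{BB} holds for the nonlinear equation, in the same spaces and with no condition of size or sign.

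The proof starts from the fact that a high-frequency wave $W$ sustained by the control replaces $f(y)$ by the mean of $f(y+W)$. For $d\ge4$ we choose waves for which the means of $W^d$ generate an arbitrary interior force. For even $d$ they are chirped pulses, which dispersion focuses at a chosen point. For odd $d$ they come from a five-wave resonance. For $d=3$ our waves only produce a tension or a compression of fixed profile, and in the focusing case the leading averaged equation is elliptic. In the cubic case we therefore construct time-periodic solutions of short period, and reach one of them by Brouwer's theorem.

Averaging of fast inputs is the principle of vibrational control \cite{Me}. The generation of new directions by large, short controls is due to Agrachev and Sarychev \cite{AS}. See \cite{BDP} for wave equations, including the passage from velocity to position used below. In these works on partial differential equations the controls act on the whole domain. The closest small-time global results are those of Niu and Xiang \cite{NX}, for the cubic Schr\"odinger equation on the circle, and of L\"u and Wang \cite{LW}, for the cubic heat equation. The first also uses high-frequency waves to act on the background, in the spirit of Coron's return method \cite{Co}, but with a control distributed on an open set. The second uses one boundary control and relies on the maximum principle.

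In the last section we turn to $f(y)=y^2$. Theorem \ref{gap} shows that, for small $T$, a certain norm of a trajectory going from a state $(y^0,0)$ to rest cannot lie between $e^{-c/T}$ and $c$. Hence a continuous null-control law vanishing at the origin, such as a contraction argument produces, is confined to an exponentially small ball. This does not exclude controllability through trajectories above the gap.

Section 2 sets up the problem and recalls what we use from \cite{BB}. Section 3 contains the high-frequency estimates, and Section 4 justifies the averaging. Global controllability is proved in Section 5 and the quadratic obstruction in Section 6.

\section{Operator Framework and Well-posedness}
Let $\cA y=\rho^{-1}((\sigma y'')''-(qy')')$, with domain $\{y\in H^4:\ y,y''\in H^1_0\}$. It is positive and self-adjoint in $L^2_\rho(0,l)$. Denote its eigenvalues by $\omega_n^2$, with $\omega_n>0$, and its real orthonormal eigenfunctions by $\Phi_n$. Put
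\[
X(x)=\int_0^x(\rho/\sigma)^{1/4},\qquad \gamma=X(l),\qquad \zeta=\rho^{-3/8}\sigma^{-1/8}\in C^2[0,l].
\]

\begin{Theo}[{\cite[Theorems 3.1, 3.3, 4.4 and Proposition 3.4]{BB}}]\label{known}
The eigenvalues are simple, $|\Phi_n'(l)|\asymp n$ for $n\ge1$, and, uniformly in $x$,
\begin{equation}\label{asy}
\omega_n=(n\pi/\gamma)^2+O(1),\qquad \Phi_n=c\,\zeta\sin(n\pi X/\gamma)+O(1/n).
\end{equation}
For $f=0$, System \eqref{sys} is exactly controllable in $H^1_0\times H^{-1}$, in any time, with $L^2$ controls.
\end{Theo}

By symmetry $|\Phi_n'(0)|\asymp n$. With $\omega_{-n}=-\omega_n$ and $\Phi_{-n}=\Phi_n$, we get
\begin{equation}\label{sep}
|\omega_n-\omega_m|\ge c|n-m|(|n|+|m|).
\end{equation}
We use Ingham's inequalities \cite{KL}. If the real numbers $\xi_n$ are $\delta$-separated, then
\begin{equation}\label{ing}
\begin{gathered}
\int_0^T\Big|\sum c_ne^{i\xi_nt}\Big|^2dt\le C(T+\delta^{-1})\sum|c_n|^2,\\
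\sum\Big|\int_0^Tue^{-i\xi_nt}dt\Big|^2\le C(T+\delta^{-1})\|u\|_{L^2}^2 .
\end{gathered}
\end{equation}
If $\delta T\ge4\pi$, the first integral is also at least $cT\sum|c_n|^2$.

Let $\cH^s=\{\sum c_n\Phi_n:\sum n^{2s}|c_n|^2<\infty\}$. Then $\cH^2=H^2\cap H^1_0$, $\cH^1=H^1_0$, $\cH^{-1}=H^{-1}$, and $\cH^s=H^s$ for $0\le s<1/2$. Set $\cX_s=\cH^s\times\cH^{s-2}$. A state $z=(y,y_t)$, with $y=\sum y_n\Phi_n$, has the coordinates and norms
\[
z_n=y_{|n|}-i\dot y_{|n|}/\omega_n\quad(n\ne0),\qquad \|z\|_s^2=\sum|n|^{2s}|z_n|^2.
\]
The free group $S(t)$ multiplies $z_n$ by $e^{i\omega_nt}$. We write $\Pi_N$ for the projection on the modes $|n|\le N$, and $P_N$, for dyadic $N$, for the projection on $N\le|n|<2N$.

We shall need the problem in which $f(y)$ is replaced by a general \emph{stress} $g$:
\begin{equation}\label{lin}
\begin{cases}
\rho y_{tt}=-(\sigma y_{xx}+g)_{xx}+(qy_x)_x,\\
y|_{x=0,l}=0,\quad(\sigma y_{xx}+g)|_{x=0}=0,\quad(\sigma y_{xx}+g)|_{x=l}=u.
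\end{cases}
\end{equation}
It is understood by transposition: $\ddot y_n+\omega_n^2y_n=\Phi_n'(l)u-\int_0^l g\Phi_n''$. Equivalently,
\begin{equation}\label{duh}
\begin{gathered}
z(t)=S(t)z(0)+\int_0^tS(t-t')B\big(g(t')-u(t')x/l\big)\,dt',\\
BG=\Big(0,-\sum_{n\ge1}\Big(\int_0^l G\Phi_n''\Big)\Phi_n\Big).
\end{gathered}
\end{equation}
The operator $B$ is bounded from $L^2$ to $\cX_0$, and it is an isomorphism from $H^1_0$ onto $\{0\}\times H^{-1}$. By interpolation it maps $H^s$ to $\cX_s$ for $0\le s<1/2$. Subtracting an affine function from $g$ and using \eqref{ing}, we obtain, with $C$ uniform for bounded $T$,
\begin{equation}\label{wp}
\sup_{[0,T]}\|z\|_1\le\|z(0)\|_1+C\big(\|u\|_{L^2}+\|g\|_{L^1H^1}+\|g(\cdot,0)\|_{L^2}+\|g(\cdot,l)\|_{L^2}\big).
\end{equation}

Suppose that $g$ is a polynomial in $y$ with coefficients in $L^2(0,T;H^1)$. Since $H^1$ is an algebra, \eqref{wp} gives a unique maximal solution, continuous in $\cX_1$. Existence on $[0,T]$ is an open condition on the datum, the control and the coefficients, and the solution is a $C^1$ function of them. The case $g=f(y)$ is \eqref{sys}. This system is reversible in time.

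\begin{Lem}\label{loc}
{\rm(i)} For every $T>0$, all states in a neighborhood of $0$ in $\cX_1$ can be steered to $0$ by \eqref{sys} in time $T$.

{\rm(ii)} Let $z^0\in\cX_1$, let $T>0$ be small enough, and let $z^*$ be the state reached from $z^0$ at time $T$ with $u=0$. There are $N$ and a continuous map $\Gamma$, from a neighborhood of $0$ in $(I-\Pi_N)\cX_1$ to $\Pi_N\cX_1$, such that $\Gamma(0)=0$ and every $z^*+\xi+\Gamma(\xi)$ is reachable from $z^0$ in time $T$.
\end{Lem}

\begin{proof}
Part (i) follows from Theorem \ref{known} and the implicit function theorem. For (ii), let $L_T$ be the control-to-state map for $f=0$. By \eqref{wp}, the differential at $u=0$ of the nonlinear control-to-state map is $L_T+O(T)$. For $N\ge C/T$, Ingham's lower bound gives $(I-\Pi_N)L_T$ a right inverse of norm $O(T^{-1/2})$. So for small $T$ the high-mode part of the nonlinear map is a submersion at $u=0$. Composing a local section with the low-mode part gives $\Gamma$.
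\end{proof}

Take $\xi=-(I-\Pi_{N'})z^*$ with $N'$ large. It follows that $z^0$ can be steered, in arbitrarily short time, to an arbitrarily close state with finitely many modes.

\section{High-Frequency Analysis}
\subsection{Time-harmonic solutions}
Let $\cQ\phi(x)=\int_0^xq\phi'$. If $\phi(0)=0$, then $\|\cQ\phi\|_\infty\le C\|\phi\|_\infty$. For real $a$ and $\nu$, consider
\begin{equation}\label{ode}
p=\sigma\phi''-\cQ\phi+a\zeta^2\phi+g,\qquad p''=\nu^2\rho\phi,\qquad\phi(0)=\phi(l)=p(0)=0 .
\end{equation}
This says that $e^{i\nu t}\phi$ solves \eqref{lin} with stress $e^{i\nu t}(a\zeta^2\phi+g)$ and control $e^{i\nu t}(p+\cQ\phi)(l)$. Since the control is left free, there are no resonances.

\begin{Lem}\label{harm}
Let $K=(|a|+|\nu|)^{1/2}\ge K_0$, with $K_0$ large enough, and let $g\in L^1$. The solutions of \eqref{ode} are $\phi=\alpha\Psi_{a,\nu}+\cG_{a,\nu}g$, $\alpha\in\C$, where the function $\Psi_{a,\nu}$ and the linear operator $\cG_{a,\nu}$ are real and even in $\nu$. They satisfy
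\begin{equation}\label{harm1}
K\|\phi\|_\infty+\|\phi'\|_\infty+K^{-1}\|p\|_\infty+K^{-2}\|p'\|_\infty\le C(K|\alpha|+\|g\|_{L^1}).
\end{equation}
If $a=0$, set $\varpi=-1/(2\zeta\sqrt{\rho\sigma})$ and
\[
\phi^\circ(x)=\zeta(x)\Big(\alpha\sin KX(x)+\frac1K\int_0^x\sin\big(K(X(x)-X(x'))\big)(\varpi g)(x')\,dx'\Big).
\]
Then
\begin{equation}\label{harm2}
|\phi-\phi^\circ|\le C\big(|\phi^\circ(l)|e^{-cK(l-x)}+K^{-1}|\alpha|+K^{-2}\|g\|_\infty\big).
\end{equation}
\end{Lem}

\begin{proof}
Let $m_1(x),m_2(x)$ be the roots of $\sigma m^2+a\zeta^2m=\nu^2\rho$, with $|m_1|\ge|m_2|$, and $m_1>0$ if $a=0$. Put $K_1=K$ and $K_2=|\nu|/K\le K$. Then $m_j$ is $\pm K_j^2$ times a positive function which is uniformly bounded below and uniformly bounded in $C^2$. The two signs are opposite. Call $o$ the index with the minus sign and $e$ the other one.

Set $\beta_j=K^{-2}\sigma m_j$ and $V_j=K^{-2}p+\beta_j\phi$. Then $\phi=(V_1-V_2)/(\beta_1-\beta_2)$, with $|\beta_1-\beta_2|\asymp1$, and \eqref{ode} becomes
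\begin{equation}\label{diag}
V_j''-m_jV_j=2\beta_j'\phi'+\beta_j''\phi-\beta_j(g-\cQ\phi)/\sigma=:(K_j/K)^2H_j,
\end{equation}
with $V_o(0)=V_e(0)=0$ and $V_e(l)=V_o(l)$. We add the condition $V_o'(0)=c_0K\alpha$, where $c_0=X'(0)/\varpi(0)$.

Let $\Xi''=m_e\Xi$, $\Xi(0)=0$, $\Xi(l)=1$. This function is increasing, with $\Xi\le Ce^{-cK_e(l-x)}$ and $\Xi'\le CK$. Write $V_e=V_o(l)\Xi+\tilde V_e$ and
\[
n=K|V_o|+|V_o'|+K|\tilde V_e|+|\tilde V_e'|.
\]
Then $|H_j|\le C\big(|g|+n+K^{-1}\|n\|_\infty(1+\Xi')\big)$. The energy estimate for $V_o$ and the Dirichlet Green function for $\tilde V_e$ give
\[
K|V_o|+|V_o'|\le C\Big(K|\alpha|+\int_0^x|H_o|\Big),\qquad
K|\tilde V_e|+|\tilde V_e'|\le C\frac{K_e}K\int_0^le^{-cK_e|x-x'|}|H_e|\,dx'.
\]
Hence
\[
n(x)\le C\Big(K|\alpha|+\|g\|_{L^1}+K^{-1}\|n\|_\infty+\int_0^xn\Big).
\]
For large $K$, Gronwall's lemma yields \eqref{harm1}. We have imposed four conditions on a four-dimensional family of solutions, so this estimate also gives existence and uniqueness.

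Now let $a=0$ and $D=|\alpha|+K^{-1}\|g\|_\infty$. Here $\beta_e=-\beta_o=\sqrt{\rho\sigma}$ and $K_1=K_2$. Since $|H_e|\le CKD$, we have $\tilde V_e=O(D/K)$ and $\|V_e'\|_{L^1}\le CD$. Substitute $V_o=v(X)/\varpi$. Then $\phi=\zeta v+V_e/(2\beta_e)$, and \eqref{diag} becomes $v_{XX}+K^2v=\varpi g$, up to an error $O(D)$ in $L^1$. Therefore $\zeta v=\phi^\circ+O(D/K)$, and \eqref{harm2} follows.
\end{proof}

Write $\Psi_\nu=\Psi_{0,\nu}$. By \eqref{harm2}, $\Psi_\nu-\zeta\sin(\sqrt\nu X)$ is bounded and tends to $0$ in $L^1$ as $\nu\to+\infty$. Testing $\nu^2\rho\phi=p''$ against $\cH^2$ and $\cH^1$, we also get, for $\phi=\cG_{0,\nu}g$,
\begin{equation}\label{harm3}
|\nu|^{1/2}\|(\phi,i\nu\phi)\|_0+\|(\phi,i\nu\phi)\|_1\le C\|g\|_{L^1}.
\end{equation}

\subsection{Fast removal of high modes}
Fix an exponent $s$ such that
\begin{equation}\label{s}
\tfrac12-\tfrac1{2d}<s<\tfrac12,\qquad\text{with } s=\tfrac38\text{ if }d=3 .
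\end{equation}
The next result removes errors which are small in $\cX_s$, however large they are in $\cX_1$.

\begin{Prop}\label{clean}
Let $\cK\subset\cX_1$ be compact and $\eps>0$. There are $0<T\le\eps$ and $\delta>0$ with the following property. If $z\in\cK$, $z'\in\cX_1$ and $\|z'-z\|_s\le\delta$, then \eqref{sys} steers $z'$ in time $T$ to a state $z''$ with $\|z''-z\|_1\le\eps$. When $(z,z')$ ranges over a compact subset of $\cX_1^2$, $z''$ can be chosen continuous in $(z,z')$.
\end{Prop}

Its proof requires an explicit control for one dyadic block.

\begin{Lem}\label{block}
Let $0<\eta<1$, $\tau_N=N^{\eta-1}$, and let $r=P_Nr$ be a state. There is a control $u$, linear in $r$ and supported in $(0,\tau_N)$, with $\|u\|_{L^2}\le CN^{3/2}\|r\|_0$, such that the solution $w$ of \eqref{lin} with $g=0$ and datum $r$ satisfies
\begin{align}
\|w(t)\|_{L^2}+N^{-1}\|w(t)\|_{H^1}&\le C\|r\|_0,&&t\ge0,\label{b1}\\
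\|(w,w_t)(t)\|_1&\le CN^{-1}\|r\|_0,&&t\ge\tau_N,\label{b2}\\
\|w\|_{L^2(0,1;L^\infty)}&\le CN^{\eta-1/4}\|r\|_0.\label{b3}
\end{align}
\end{Lem}

\begin{proof}
Assume $\|r\|_0=1$ and write $\tau=\tau_N$. Take $\chi\in C_c^\infty(0,1)$ of integral one, and set
\[
u=\dot U,\qquad U(t)=-\frac1\tau\chi\Big(\frac t\tau\Big)\sum_n\frac{r_n}{\Phi_n'(l)}e^{i\omega_nt}.
\]
By \eqref{ing}, $\|U\|_{L^2}\le CN^{-1}\tau^{-1/2}$ and $\|u\|_{L^2}\le CN\tau^{-1/2}$. For $t\ge\tau$, the $m$-th coordinate of the state has modulus
\[
\Big|\sum_{n\ne m}r_n\frac{\Phi_m'(l)}{\Phi_n'(l)}\,\hat\chi\big(\tau(\omega_m-\omega_n)\big)\Big|.
\]
By \eqref{sep}, $\tau|\omega_m-\omega_n|\ge c(N+|m|)^\eta$. The rapid decay of $\hat\chi$ gives \eqref{b2}.

For $t\le\tau$, the contribution of the control to the coefficient of $\Phi_m$ in $w(t)$ is
\[
\Phi_m'(l)\int_0^t\cos\omega_m(t-t')\,U(t')\,dt'=\frac{\Phi_m'(l)}{\omega_m}\int_0^t\sin\omega_m(t-t')\,u(t')\,dt'.
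\]
Apply \eqref{ing} to the first expression for $m<N$ and to the second for $m\ge N$. The block $M\le m<2M$ has $L^2$ norm at most $C\kappa_M$, where $\kappa_M=\min((M/N)^{1/2},N/M)$. The modes $m\ge N$, taken together, have $H^1$ norm at most $C\tau^{1/2}\|u\|_{L^2}\le CN$. This proves \eqref{b1}.

For \eqref{b3} we use a short-time Strichartz estimate, as in \cite{BGT}. By \eqref{asy} and van der Corput's second derivative test, for $|t|\le\tau$,
\[
\Big|\sum_{M\le m<2M}e^{i\omega_mt}\Phi_m(x)\Phi_m(x')\Big|\le C(M|t|^{1/2}+|t|^{-1/2})\le C(1+M\tau)|t|^{-1/2}.
\]
By the $TT^*$ argument and the Hardy--Littlewood--Sobolev inequality, a free wave in the block $M$ has $L^4(0,\tau;L^\infty)$ norm at most $C(1+M\tau)^{1/2}$ times the $\ell^2$ norm of its coefficients. So if $\int_0^t$ is replaced above by $\int_0^\tau$, the block $M$ has norm at most $C(1+M\tau)^{1/2}\kappa_M$ in $L^4L^\infty$. The Christ--Kiselev lemma \cite{CK} states that an integral operator bounded from $L^2_t$ to $L^4_t$, with values in a Banach space, keeps a comparable norm when its kernel is restricted to $t'<t$. Summing over $M$ gives $\|w\|_{L^4(0,\tau;L^\infty)}\le CN^{\eta/2}$. H\"older's inequality and \eqref{b2} now give \eqref{b3}.
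\end{proof}

\begin{proof}[Proof of Proposition \ref{clean}]
By \eqref{s} we can choose $\eta$ such that
\[
\beta:=\frac{(d-1)(1/2-s)+1-s}{1-\eta}<1 .
\]
Let $N_0$ be a large dyadic number, $T=\tau_{N_0}$, $\delta=N_0^{-2}$ and $r=z'-z$. Choose $N_1\ge N_0$ such that the blocks $N>N_1$ of $r$ have total $\cX_1$ norm at most $\delta$. Add the controls of Lemma \ref{block} for the blocks $P_Nr$, $N_0\le N\le N_1$, and let $w$ be the sum of the corresponding solutions. Since $\|P_Nr\|_0\le N^{-s}\delta$, \eqref{b1} and \eqref{b2} give
\[
\|w(t)\|_{H^1}\le Ct^{-\frac{1-s}{1-\eta}},\qquad\|w(t)\|_\infty\le Ct^{-\frac{1/2-s}{1-\eta}},\qquad\|(w,w_t)(T)\|_1\le C\delta .
\]
The rest of the datum $z'$ is a state $\tilde z$ with $\|\tilde z-z\|_1\le C/N_0$. Write the nonlinear solution as $S(t)\tilde z+(w,w_t)+R$. As long as $\|R\|_1\le1$,
\[
\|f(y)\|_{H^1}\le C(1+\|y\|_\infty)^{d-1}\|y\|_{H^1}\le C_\cK t^{-\beta}.
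\]
Thus for large $N_0$ the solution exists on $[0,T]$, and $\|R\|_1\le C_\cK T^{1-\beta}$. Moreover $S(T)z\to z$ uniformly on $\cK$ as $T\to0$, which proves the first assertion. On a compact set of pairs $N_1$ can be fixed, and the control is then linear in $r$.
\end{proof}

\section{The Averaged Problem}
We call \emph{vibration} a family of finite sums, indexed by $k\to\infty$,
\[
W_k(t,x)=\sum_j\mathrm{Re}(c_je^{i\nu_jt})\,\Psi_{\nu_j}(x),
\]
with fixed $c_j\in\C$ and frequencies $\nu_j=\nu_j(k)\asymp k^2$, such that:
\begin{itemize}
\item[(V1)] every sum of at most $d$ terms $\pm\nu_j$, repetitions allowed, is either zero or of modulus at least $ck^{3/2}$;
\item[(V2)] for $0\le m\le d$, the time mean $\mu_m^k(x)$ of $W_k^m$ converges weak-$*$ in $L^\infty$ to a function $\mu_m\in H^1$.
\end{itemize}
In checking (V2), one may replace $\Psi_\nu$ by $\zeta\sin(\sqrt\nu X)$. The associated \emph{averaged problem} is \eqref{lin} with
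\begin{equation}\label{avg}
g=\sum_{m=0}^d\frac{\mu_m(x)}{m!}f^{(m)}(y).
\end{equation}

\begin{Prop}\label{aver}
Suppose that an averaged problem steers $z^0\in\cX_1$ to $z^1$ in time $T$, with an $L^2$ control. Then, for every $\eps>0$, System \eqref{sys} steers $z^0$ in time at most $T+\eps$ to within $\eps$ of $z^1$ in $\cX_1$.
\end{Prop}

\begin{proof}
By Lemma \ref{loc} and continuous dependence, we may assume that $z^0$ has finitely many modes and that the control belongs to $C_c^\infty(0,T)$. We may also replace $\mu_m$ by $\chi(t)^m\mu_m$, where $\chi\in C_c^\infty(0,T)$ takes values in $[0,1]$ and is close to $1$ in $L^2$. Let $\bar z$ be the resulting solution.

\emph{Step 1: the slow part.} Let $\bar z^k=(\bar y^k,\bar y^k_t)$ solve the same problem with $\mu_m^k$ in place of $\mu_m$. With $G=g-ux/l$, an integration by parts in time in \eqref{duh} gives
\[
\|z(t)\|_2\le\|z(0)\|_2+C\Big(\|G(0)\|_{L^2}+\int_0^t\|G_t\|_{L^2}\Big).
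\]
This yields local existence in $\cX_2$. Let $[0,T_k]\subset[0,T]$ be the largest interval on which $|\bar y^k|\le\sup|\bar y|+1$. The $\mu_m^k$ are bounded in $L^\infty$, so $\|G_t\|_{L^2}\le C(1+\|\bar z^k\|_2)$ there. By Gronwall's lemma, $\bar z^k$ is bounded in $\cX_2$ and Lipschitz in $\cX_0$, uniformly in $k$. Ascoli's theorem, (V2) and uniqueness give $\sup_{[0,T_k]}\|\bar z^k-\bar z\|_1\to0$. In particular $T_k=T$ for large $k$.

\emph{Step 2: a corrector.} Let $p_\nu$ be the function $p$ associated with $\Psi_\nu$, so that $\|p_\nu\|_\infty\le C|\nu|$. The function $\chi e^{i\nu t}\Psi_\nu$ solves \eqref{lin} with a smooth control and the stress
\[
-\nu^{-2}(2i\nu\chi'+\chi'')e^{i\nu t}p_\nu .
\]
Hence $v=\bar y^k+\chi W_k$ solves \eqref{lin} with a stress $g_v$ for which, by Taylor's formula,
\[
f(v)-g_v=\sum_{|\nu|\ge ck^{3/2}}e^{i\nu t}g_\nu(t,x).
\]
There is no term of frequency zero, by the definition of $\mu^k_m$. The number of terms is bounded. The $g_\nu$ vanish near $t=0$ and $t=T$, and they are bounded in $C^1([0,T];L^2)$ by Step 1. Set
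\[
\phi_\nu=\cG_{0,\nu}g_\nu,\qquad Z=\sum e^{i\nu t}(\phi_\nu,i\nu\phi_\nu),\qquad Z'=\sum e^{i\nu t}(\partial_t\phi_\nu,i\nu\partial_t\phi_\nu).
\]
These states are real. The state $Z$ satisfies \eqref{duh} with zero datum, stress $f(v)-g_v$, a continuous control, and the additional forcing $Z'$. By \eqref{harm3}, $Z$ and $Z'$ are $O(k^{-3/4})$ in the norm $\|\cdot\|_*=\|\cdot\|_0+k^{-1}\|\cdot\|_1$.

\emph{Step 3: stability.} Apply to \eqref{sys} the sum of the controls of $v$ and $Z$. Then $R=z-(v,v_t)$ satisfies
\[
R(t)=Z(t)+\int_0^tS(t-t')\big(B(f(y)-f(v))-Z'\big)\,dt'.
\]
We have $|v|\le C$ and $|v_x|\le Ck$. Therefore $\|B(f(y)-f(v))\|_*\le C\|R\|_*$ as long as $|y-v|\le1$. Gronwall's lemma gives $\|R\|_*\le Ck^{-3/4}$, and then $|y-v|\le Ck^{1/2}\|R\|_*\le Ck^{-1/4}$. So for large $k$ the solution exists on $[0,T]$, and
\[
\|z(T)-\bar z^k(T)\|_s\le Ck^{s-3/4}\longrightarrow0 .
\]
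Proposition \ref{clean}, with $\cK=\{\bar z(T)\}$, concludes the proof.
\end{proof}

\section{Global Controllability for the Nonlinear Problem}
\begin{Theo}\label{main}
Assume \eqref{coef} and \eqref{poly}, with $d\ge3$. For every $T>0$ and all $(y^0,y^1)$, $(y^0_T,y^1_T)$ in $H^1_0(0,l)\times H^{-1}(0,l)$, there is $u\in L^2(0,T)$ such that \eqref{sys} has a solution $y\in C([0,T];H^1_0)\cap C^1([0,T];H^{-1})$ with
\[
y(T)=y^0_T,\qquad y_t(T)=y^1_T .
\]
\end{Theo}

The system is reversible and can wait at $0$. It is therefore enough to steer every state to $0$ in arbitrarily short time.

\subsection{Degree at least four}
Let $\mathcal C$ be the set of functions $bx+f_d\sum_i\mu_d^{(i)}$, where $b\in\R$ and the sum runs over finitely many vibrations. Real multiples of vibrations are vibrations, so $\mathcal C$ is a convex cone. We need two lemmas.

\begin{Lem}\label{dense}
If $d\ge4$, then $\mathcal C$ is dense in $H^s(0,l)$.
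\end{Lem}

\begin{proof}
\emph{Even $d$.} Let
\[
U(\vartheta,X)=\sum_jc_je^{i(\xi_j\vartheta-\xi_j^2X)},\qquad\xi_j=2\pi j/L,
\]
be a finite sum. It is a solution of $iU_X+U_{\vartheta\vartheta}=0$, of period $L$ in $\vartheta$. Take $\nu_j=k^2+\sqrt8\,\xi_jk^{3/2}$. Then (V1) holds, and $\sqrt{\nu_j}=k+\sqrt{2k}\,\xi_j-\xi_j^2+o(1)$. Up to a negligible error,
\[
W_k=\tfrac12\zeta\,\mathrm{Im}\big(e^{i\varphi_+}U(\vartheta_+,X)-e^{i\varphi_-}U(\vartheta_-,-X)\big),
\]
where $\varphi_\pm=k^2t\pm kX$ and $\vartheta_\pm=\sqrt8\,k^{3/2}t\pm\sqrt{2k}\,X$. For large $k$, a nontrivial character in these four phases either has a nonzero time frequency, or has a wave number tending to infinity. So in (V2) the phases are averaged independently. With $M_m(X)=L^{-1}\int_0^L|U|^md\vartheta$, we get
\[
\mu_d=\zeta^d\sum_{m\text{ even}}C_mM_m(X)M_{d-m}(-X),\qquad C_m=C_{d-m}>0 .
\]
Now periodize in $\vartheta$ the Gaussian solution
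\[
(\epsilon+i(X-X_0))^{-1/2}\exp\Big(-\frac{\vartheta^2}{4(\epsilon+i(X-X_0))}\Big),
\]
and approximate the result by its Fourier sums. As $L\to\infty$, $LM_m$ converges in $C^1_{\rm loc}$ for even $m\ge2$, while $M_0=1$. Only the terms $m=0$ and $m=d$ survive in $L\mu_d$. Computing the Gaussian integral, we find that $\overline{\mathcal C}$ contains
\[
f_d\zeta^d\big(J_\epsilon(X-X_0)+J_\epsilon(-X-X_0)\big),\qquad J_\epsilon(Y)=c_\epsilon(\epsilon^2+Y^2)^{-(d-2)/4},
\]
where we choose $c_\epsilon$ so that $\int_{-2\gamma}^{2\gamma}J_\epsilon=1$. Since $d\ge4$, $J_\epsilon$ is an approximate identity as $\epsilon\to0$.

Integrating in $X_0$ against a nonnegative $\psi\in C_c^1(0,\gamma)$, we obtain $f_d\zeta^d\psi(X)\in\overline{\mathcal C}$. Because $s<1/2$, $\overline{\mathcal C}$ then contains $f_dG$ for every nonnegative $G\in C^1[0,l]$. Any $G\in C_c^\infty(0,l)$ becomes nonnegative after a multiple of $x$ is added. This proves the density.

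\emph{Odd $d$.} Here $\mathcal C$ is a vector space. Take algebraically independent $\alpha_0,\dots,\alpha_3>0$ and $b\in\R$. Put $k_j=\alpha_jk$ for $j\le3$, and
\[
\Sigma=k_1+k_2+k_3+b,\qquad k_4=\frac{\Sigma^2-k_1^2-k_2^2-k_3^2}{2\Sigma},\qquad k_5=\Sigma-k_4,\qquad\nu_j=k_j^2 .
\]
Then $\nu_5=\nu_1+\dots+\nu_4$, and
\[
k_4/k\longrightarrow\alpha_4=\frac{\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3}{\alpha_1+\alpha_2+\alpha_3}.
\]
Neither this rational function nor its square is a polynomial. So $\alpha_0,\dots,\alpha_4$ are linearly independent over $\mathbb Q$, and so are their squares. Hence (V1) and (V2) hold. For real $c_j$, the function $\mu_m$ is the mean of
\[
\Big(\zeta\sum_{j=0}^5c_j\cos\varphi_j\sin\psi_j\Big)^m
\]
over independent angles $\varphi_0,\psi_0,\dots,\varphi_4,\psi_4$, where $\varphi_5=\varphi_1+\dots+\varphi_4$ and $\psi_5=\psi_1+\psi_2+\psi_3-\psi_4+bX$. The means of $\prod_1^5\cos\varphi_j$ and $\prod_1^5\sin\psi_j$ are $1/16$ and $-\sin(bX)/16$. Since $d-5$ is even, the coefficient of $c_0^{d-5}c_1\cdots c_5$ in $\mu_d$ is a nonzero multiple of $\zeta^d\sin bX$. The coefficients of a polynomial lie in the span of its values. Thus $\zeta^d\sin bX\in\mathcal C$ for all $b$, and these functions span a dense subspace.
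\end{proof}

\begin{Lem}\label{kick}
Let $z^0\in\cX_1$ and $G\in\mathcal C$. System \eqref{sys} steers $z^0$, in arbitrarily short time, arbitrarily close to $z^0+BG$ in $\cX_s$.
\end{Lem}

\begin{proof}
Write $G=bx+f_d\sum_{i=1}^I\mu_d^{(i)}$. Multiply each vibration by $\tau^{-1/d}$. Run the $I$ averaged problems one after another, each for a time $\tau$, with $u=-bl/(I\tau)$. On the $i$-th interval,
\[
g-ux/l=\tau^{-1}G_i+\tilde g,\qquad\sum G_i=G,
\]
where $\tilde g$ collects the terms $m<d$ of \eqref{avg}. As long as $\|y\|_\infty\le\tau^{-1/(2d^2)}$,
\[
\|\tilde g\|_{H^\beta}\le C_\beta\,\tau^{-1+1/(2d)}(1+\|y\|_{H^\beta}),\qquad0\le\beta\le1 .
\]
The control and the boundary values of $g$ are $O(1/\tau)$. For small $\tau$, \eqref{duh} and \eqref{wp} therefore give $\|z\|_\beta\le C_\beta$ for each $\beta<1/2$, and $\|z\|_1\le C\tau^{-1/2}$. By interpolation, $\|y\|_\infty\le C_\epsilon\tau^{-\epsilon}$ for each $\epsilon>0$, so the assumed bound persists on $[0,I\tau]$.

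It follows that $\tilde g\to0$ in $L^1H^s$. By the strong continuity of $S$, $z(I\tau)\to z^0+BG$ in $\cX_s$. We now fix $\tau$ and apply Proposition \ref{aver} $I$ times, using continuous dependence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $d\ge4$]
Recall that $B(H^1_0)=\{0\}\times H^{-1}$. By Lemmas \ref{dense} and \ref{kick} and Proposition \ref{clean}, any state $(y^0,y^1)$ can be steered, in arbitrarily short time, arbitrarily close in $\cX_1$ to $(y^0,v)$, for any $v\in H^{-1}$.

Take $v=-y^0/\tau$, and then set $u=0$ for a time $\tau$. The linear solution is
\[
\cos(t\sqrt\cA)\,y^0-\frac{\sin(t\sqrt\cA)}{\tau\sqrt\cA}\,y^0 .
\]
It is bounded in $H^1_0$ for $t\le\tau$, uniformly in $\tau$, and its value at $t=\tau$ tends to $0$ in $H^1_0$ as $\tau\to0$. By \eqref{wp} the nonlinear correction is $O(\tau)$. A second change of velocity now brings the state arbitrarily close to $0$. Lemma \ref{loc}(i) ends the proof.
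\end{proof}

\subsection{Degree three}
The vibration $c\cos(k^2t)\Psi_{k^2}$ has $\mu_1=\mu_3=0$ and $\mu_2=c^2\zeta^2/4$. Its averaged stress is
\begin{equation}\label{cub}
g=f(y)+a\zeta^2(y+\kappa),\qquad\kappa=\frac{f_2}{3f_3},\qquad a=\iota h^{-2},\qquad\iota=\operatorname{sign}f_3,
\end{equation}
where $h>0$ is at our disposal. For $\mu\in\C$, let $v(\mu,\cdot)$ solve
\[
\iota(\zeta^2v)''=\mu^2\rho v,\qquad v(0)=0,\quad v'(0)=1 .
\]
Set $v_n=v(n\theta,\cdot)$ for $n\ge1$. To finitely supported real sequences $\alpha,\beta$ we associate the states
\[
z^\pm=\Big(\sum(\pm1)^n\alpha_nv_n-\kappa,\ \sum(\pm1)^n\beta_nv_n\Big).
\]

\begin{Lem}\label{runge}
If $\theta>0$ is small enough, the pairs $(z^+,z^-)$ are dense in $\cX_s^2$.
\end{Lem}

\begin{proof}
It suffices to show that the $v_n$ with $n$ of a given parity span a dense subspace of $H^s$. Let a continuous linear form $\Lambda$ vanish on them. The function $\mu\mapsto\Lambda v(\mu,\cdot)$ is entire, with an exponential type bounded independently of $\Lambda$. It vanishes on a progression of step $2\theta$. For small $\theta$, Jensen's formula forces it to vanish identically. So $\Lambda$ annihilates all the Dirichlet eigenfunctions of this Sturm--Liouville problem. Their span is dense in $H^1_0$, and hence in $H^s$.
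\end{proof}

Fix such a $\theta$. For $z_h\in\cX_1$, we write $z_h\rightsquigarrow z$ if $z_h=z_h'+(E_h,0)$, where, as $h\to0$,
\begin{equation}\label{arrow}
\begin{gathered}
z_h'\to z\ \text{ in }\cX_{s'}\text{ for all }s'<1/2,\qquad\|z'_h\|_1\le C/h,\\
\|E_h\|_{\cH^{-1}}\le Ch,\qquad\|E_h\|_{\cH^2}\le Ch^{-2}.
\end{gathered}
\end{equation}

\begin{Lem}\label{per}
Along a sequence $h\to0$, the averaged problem \eqref{cub} has a controlled solution of period $2\pi h/\theta$ whose states $z_h^+$ at $t=0$ and $z_h^-$ at $t=\pi h/\theta$ satisfy $z_h^\pm\rightsquigarrow z^\pm$. On bounded finite-dimensional sets of $(\alpha,\beta)$, the construction is continuous and the estimates are uniform.
\end{Lem}

\begin{proof}
Let $E^0$ and $E^l$ solve $\sigma E''+a\zeta^2E=0$, with boundary values $(1,0)$ and $(0,1)$ respectively. We need
\begin{equation}\label{E}
|E|+h|E'|+h^2|E''|\le C .
\end{equation}
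For $\iota=-1$ this follows from the maximum principle. For $\iota=1$, take $h^{-2}$ among the eigenvalues for the conditions $E(0)=E'(l)=0$. The energy $h^2E'^2+\zeta^2E^2/\sigma$ varies by a bounded factor on $[0,l]$, so \eqref{E} holds for the eigenfunction $E^l$. It holds for $E^0$ too, since $E^0$ is the solution with Cauchy data $(1,0)$ at $0$ minus a bounded multiple of $E^l$. In both cases the equation gives $\|E\|_{H^{-1}}\le Ch$.

Since $\rho\sigma\zeta^{-2}\in C^2$, two integrations by parts give a uniformly bounded function $D$ with $D(0)=0$ and $D''=-\iota\rho\sigma\zeta^{-2}(E^l)''=h^{-2}\rho E^l$. Define
\begin{align*}
Y&=\sum_n\Big(\alpha_n\cos\frac{n\theta t}h+\frac{h\beta_n}{n\theta}\sin\frac{n\theta t}h\Big)v_n,\\
y_a&=Y-\kappa+\kappa E^0+(\kappa-Y(t,l))E^l,\qquad p_a=a\zeta^2Y+h^2Y_{tt}(t,l)D .
\end{align*}
Then $y_a$ vanishes at both ends, $p_a$ vanishes at $x=0$, and $\rho\,\partial_t^2y_a+\partial_x^2p_a=0$. Moreover
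\[
p_a=\sigma\partial_x^2y_a-\cQ y_a+a\zeta^2(y_a+\kappa)+g_a,\qquad g_a=h^2Y_{tt}(t,l)D-\sigma Y_{xx}+\cQ y_a .
\]
Let $\cB$ be the Banach algebra of real series $\sum_{n\in\mathbb Z} g_n(x)e^{in\theta t/h}$, with norm $\sum(1+|n|)\|g_n\|_\infty$. The functions $y_a$ and $g_a$ are bounded in $\cB$. Let $\cG$ act on the $n$-th coefficient as $\cG_{a,n\theta/h}$. Here $K\ge1/h$, so \eqref{harm1} gives
\[
\|\cG g\|_\cB\le Ch\|g\|_\cB,\qquad\|\partial_x\cG g\|_\cB\le C\|g\|_\cB .
\]
For small $h$, the equation $r=\cG(f(y_a+r)-g_a)$ is solved by contraction, with $r=O(h)$ and $r_x=O(1)$ in $\cB$. Then $y=y_a+r$ solves the averaged problem. Its control is continuous, by \eqref{harm1}.

If $\beta=0$, then $r$ is even in $t$, so $r_t$ vanishes at $t=0$ and $t=\pi h/\theta$. A general $\beta$ changes $y_a$ and $g_a$ by $O(h)$ in $\cB$, and hence changes $r$ by $O(h^2)$. Thus $r_t=O(h)$ at these two times, and the velocities converge in $H^{-1}$ to those of $z^\pm$.

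The positions differ from those of $z^\pm$ by $r$ and by a bounded combination $E$ of $E^0$ and $E^l$. Take $\psi\in C_c^\infty(\R)$ with $\psi(0)=1$, and put
\[
E_h=E-E(0)\psi(x/h)-E(l)\psi((l-x)/h).
\]
The two subtracted terms and $r$ are $O(h^{1/2-s'})$ in $H^{s'}$ for $0\le s'\le1$. This gives \eqref{arrow}.
\end{proof}

When $\iota=1$, the oscillation $E_h$ is in general not small in $L^2$, so Proposition \ref{clean} does not apply to it. The next lemma removes it.

\begin{Lem}\label{chirp}
Let $d=3$ and $z_h\rightsquigarrow z$. For small $h$, there is a control, depending linearly and continuously on $E_h\in\cH^2$, with which \eqref{sys} steers $z_h$ in a time $T_h\to0$ to a state converging to $z$ in $\cX_{3/8}$. The convergence is uniform if \eqref{arrow} is uniform and $z$ stays in a compact subset of $\cX_{3/8}$.
\end{Lem}

\begin{proof}
The blocks $r_N=P_N(E_h,0)$ satisfy $\|r_N\|_0\le C\min(Nh,(Nh)^{-2})$. Take $\eta=1/100$, a dyadic $N_h\asymp h^{-2/3}$, and $T_h=\tau_{N_h}\asymp h^{0.66}$. Add the controls of Lemma \ref{block} for all $N\ge N_h$. This series converges in $L^2$, and the sum $w$ of the solutions satisfies
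\[
\|w\|_{L^2}+h\|w\|_{H^1}\le C,\qquad\int_0^{T_h}\|w\|_\infty^2dt\le Ch^{0.48},\qquad\|(w,w_t)(T_h)\|_1\to0 .
\]
The sum $\sum_{N<N_h}r_N$ is bounded in $\cX_{1/2}$ and is $O(h^{1/12})$ in $\cX_{3/8}$. Put $\tilde z=z_h'+\sum_{N<N_h}r_N$. Then $\|\tilde z\|_0+h\|\tilde z\|_1\le C$. By interpolation between $\cX_{s'}$ and $\cX_1$, with $s'$ close to $1/2$, the position of $S(t)\tilde z$ is $O(h^{-\eta})$ in $L^\infty$.

Write the solution as $S(t)\tilde z+(w,w_t)+R$, and suppose that $\|R\|_0+h\|R\|_1\le h^{2/5}$ up to time $t\le T_h$. The position of $R$ is then $O(h^{-1/10})$ in $L^\infty$, and $\|y\|_{L^2}+h\|y\|_{H^1}\le C$. Therefore
\[
\|R(t)\|_0+h\|R(t)\|_1\le C\int_0^{t}(1+\|y\|_\infty^2)\,dt'\le C(T_hh^{-1/5}+h^{0.48})\le Ch^{0.46}.
\]
So the assumed bound holds on $[0,T_h]$, and $\|R\|_{3/8}\le Ch^{2/5-3/8}\to0$. Finally, $S(T_h)\tilde z\to z$ in $\cX_{3/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $d=3$]
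Let $z^0\in\cX_1$ and let $T_1>0$ be small. Take $z^*$, $N$, $\Gamma$ from Lemma \ref{loc}(ii), for the time $T_1$. Let $\mathcal D$ be the closed unit ball of $\Pi_N\cX_1$. Choose $\eps<\min(1/2,T_1)$ so that $\Gamma$ is defined and bounded by $1/2$ on the closed $\eps$-ball, and so that the $2\eps$-ball of $\cX_1$ can be steered to $0$ in time $T_1$. Let $\delta$ be given by Proposition \ref{clean}, applied forward in time with $\cK=\{0\}$ and backward in time with $\cK=z^*+\mathcal D$.

By Lemma \ref{runge}, there are $(\alpha,\beta)$, depending affinely on $\xi\in\mathcal D$, such that
\[
\|z^+-z^*-\xi\|_s+\|z^-\|_s\le\delta/2 .
\]
Fix a small $h$ in Lemma \ref{per}. Starting from $z_h^+$, apply Lemma \ref{chirp} and then Proposition \ref{clean}, both backward in time. We obtain states
\[
z^*+\xi+\Delta(\xi),\qquad\|\Delta(\xi)\|_1\le\eps,
\]
with $\Delta$ continuous, from which \eqref{sys} reaches $z_h^+$ exactly.

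By Proposition \ref{aver}, \eqref{sys} steers $z^+_h$ arbitrarily close to $z_h^-$. By Lemma \ref{chirp}, Proposition \ref{clean} and continuous dependence, it steers a neighborhood of $z_h^-$ into the $2\eps$-ball. Hence every state $z^*+\xi+\Delta(\xi)$ can be steered to $0$ in time at most $4T_1$.

It remains to reach one of these states from $z^0$. The continuous map
\[
\xi\longmapsto\Gamma\big((I-\Pi_N)\Delta(\xi)\big)-\Pi_N\Delta(\xi)
\]
sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point $\xi$. With $\xi'=(I-\Pi_N)\Delta(\xi)$, we have $z^*+\xi+\Delta(\xi)=z^*+\xi'+\Gamma(\xi')$. This state is reachable from $z^0$ in time $T_1$, by Lemma \ref{loc}(ii).
\end{proof}

\section{An Obstruction for the Quadratic Problem}
For a solution $y$ on $[0,T]$, set
\[
\hat y(\omega,x)=2\int_0^Ty(t,x)\cos\omega t\,dt,\qquad Z(y)^2=\int_\R\max_x|\hat y(\omega,x)|^2d\omega .
\]
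By Plancherel's theorem, $Z$ is a norm with $c\|y\|_{L^2L^2}\le Z(y)\le C\|y\|_{L^2H^1}$.

\begin{Theo}\label{gap}
Assume \eqref{coef} and $f(y)=y^2$. There are $c,T_0>0$ with the following property. Let $T\le T_0$, and let $y$ be a solution of \eqref{sys}, with $u\in L^2(0,T)$, which goes from $(y^0,0)\in\cX_1$ to $(0,0)$ in time $T$. Then
\[
\text{either}\quad Z(y)\ge c,\qquad\text{or}\quad Z(y)+\|\rho y^0\|_{H^{-4}}\le e^{-c/T}<c .
\]
\end{Theo}

As in the work of Coron, Koenig and Nguyen on the KdV equation \cite{CKN}, we use the Fourier transform in time of a trajectory going from rest to rest. Extend $y$ and $u$ evenly in $t$, and by zero for $|t|>T$. This gives a solution on $\R$, with Fourier transform $\hat y$. The key fact is that $\int y^2dt$ has approximately the profile $\zeta^2$, whatever the control.

\begin{Lem}\label{prof}
If $Z=Z(y)$ and $T$ are small enough, there is a number $A\asymp Z^2$ such that, for each fixed $\psi\in C^1[0,l]$,
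\[
\iint y^2\psi\,dx\,dt=A\int_0^l\zeta^2\psi\,dx+O\big((Z+T^{1/4})Z^2\big).
\]
The constants do not depend on $y$ or $T$.
\end{Lem}

\begin{proof}
Assume $Z>0$, and put $k=|\omega|^{1/2}$ and $m(\omega)=\|\hat y(\omega)\|_\infty$. The function $\hat y(\omega)$ solves \eqref{ode} with $a=0$, $\nu=\omega$ and
\[
g(\omega)=\frac1{2\pi}\int\hat y(\omega')\hat y(\omega-\omega')\,d\omega',\qquad\|g(\omega)\|_\infty\le Z^2 .
\]
For $k\ge K_0$, let $\alpha(\omega)$ be its parameter in Lemma \ref{harm}. Split $g=g_1+g_2$, where $g_1$ is the integral over $|\omega'|\le4|\omega|$. Set
\[
\ell_1=k^{-1}\|g_1\|_\infty,\qquad\ell_2=k^{-1}\max_{x,\pm}\Big|\int_0^xe^{\pm ikX}\varpi g_2\Big|,\qquad\ell=\ell_1+\ell_2+k^{-2}Z^2,
\]
and $M=m+\ell$. After increasing $K_0$, \eqref{harm2} gives
\begin{equation}\label{am}
|\alpha|\le CM,\qquad m\le C(|\alpha|+\ell),\qquad\|\hat y-\alpha\zeta\sin kX\|_{L^1}\le C(\ell+M/k).
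\end{equation}
We claim that
\begin{equation}\label{claim}
\|\ell\|_{L^2(|\omega|\ge K_0^2)}\le CZ^2 .
\end{equation}

In $g_1$, one of the two frequencies has modulus between $|\omega|/2$ and $5|\omega|$. Hence
\[
\ell_1(\omega)^2\le\frac{Z^2}{|\omega|}\int_{|\omega|/2\le|\omega'|\le5|\omega|}m^2d\omega',
\]
and Fubini's theorem gives $\|\ell_1\|_{L^2}\le CZ^2$.

To treat $\ell_2$, let $\Theta(\Omega)=\sup_{|\omega|\ge\Omega}k^{3/2}\ell_2$. Since
\[
|\omega|^{1/2}m^2\le C\|\omega\hat y\|_{H^{-1}}^{1/2}\|\hat y\|_{H^1}^{3/2}
\]
is integrable, $\ell_2\le C_yk^{-2}$. So $\Theta(\Omega)\to0$ as $\Omega\to\infty$.

Suppose that $\Omega\ge K_0^2$ and $\Theta(3\Omega)\le Z$. Then $\|M\|_{L^2(|\omega|\ge3\Omega)}\le CZ$. Let $y^\flat$ be the function $\phi^\circ$ of Lemma \ref{harm}, with $g_1$ in place of $g$. For $|\omega|\ge3\Omega$,
\[
y^\flat=\sum_\pm A_\pm e^{\pm ikX},\qquad\|A_\pm\|_{C^1}\le CM,\qquad\|\hat y-y^\flat\|_{L^1}\le C(Zk^{-3/2}+M/k).
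\]
Now let $|\omega|\ge\Omega$. Both frequencies in $g_2(\omega)$ have modulus at least $3|\omega|$. The square roots $k',k''$ of their moduli satisfy $|k'-k''|\le k/3$, so $|k\pm k'\pm k''|\ge k/2$ for all signs. One integration by parts in $x$ bounds the contribution of the product $y^\flat y^\flat$ to $k\ell_2$ by $CZ^2/k$. By the Cauchy--Schwarz inequality in $\omega'$, the terms containing $\hat y-y^\flat$ contribute at most $CZ^2k^{-1/2}$. Thus $\Theta(\Omega)\le CZ^2\le Z$. Descending from large $\Omega$, we get $\Theta(K_0^2)\le CZ^2$, which proves \eqref{claim}.

Finally, take $\Omega=T^{-1/2}$. Since $m^2\le2T\max_x\int y^2dt\le CTZ^2$, we have
\[
\int_{|\omega|\le\Omega}m^2d\omega\le CT^{1/2}Z^2 .
\]
Put $A=\frac1{4\pi}\int_{|\omega|\ge\Omega}|\alpha|^2d\omega$. By \eqref{am} and \eqref{claim}, $A\asymp Z^2$. Also, for $|\omega|\ge\Omega$,
\[
\int_0^l|\hat y|^2\psi=\frac{|\alpha|^2}2\int_0^l\zeta^2\psi+O(M\ell+M^2/k).
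\]
Integrating in $\omega$ and using Plancherel's theorem gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Choose a smooth $\phi_0$, supported in $[0,l/3]$, equal to $x$ near $0$, and so small in $L^1$ that
\[
\int_0^l\zeta^2\phi_0''=-\zeta(0)^2+\int_0^l(\zeta^2)''\phi_0\ne0 .
\]
We turn $\phi_0$ into a free solution which is exponentially small near the control, using Davies' method \cite{Da}. For $\lambda\ge1$ and $v\in\cH^2$, the quadratic form of $e^{\lambda x}\cA e^{-\lambda x}$ differs from that of $\cA$ by at most $\epsilon\|\cA^{1/2}v\|^2+C_\epsilon\lambda^4\|v\|^2$. Therefore
\[
\|e^{\lambda x}e^{-\tau\cA}e^{-\lambda x}\|\le e^{C\lambda^4|\tau|},\qquad|\arg\tau|\le\pi/6 .
\]
For $\tau>0$, Cauchy's formula gives $\|e^{\lambda x}\cA^ne^{-\tau\cA}e^{-\lambda x}\|\le n!\,(2/\tau)^ne^{C\lambda^4\tau}$. Let
\[
\phi(t)=\cos(t\sqrt\cA)e^{-\tau\cA}\phi_0 .
\]
Summing the cosine series, for $\phi_0$ and for $\cA\phi_0$, we obtain for $|t|\le T$
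\[
\|\phi(t)\|_{H^4(l/2,l)}\le C\exp\big(2T^2/\tau+C\lambda^4\tau-\lambda l/6\big).
\]
Take $\tau=T/\lambda^2$ and $\lambda=c_1/T$, with $c_1$ small. The right-hand side is then $O(e^{-c_2/T})$ for some $c_2>0$. Moreover $\phi(t)\to\phi_0$ in $H^4(0,l)$ as $T\to0$, uniformly for $|t|\le T$.

Let $\chi(x)$ be a cutoff equal to $1$ on $[0,l/2]$ and to $0$ near $l$. Testing the equation against $\chi\phi$ eliminates the control:
\[
\iint y^2(\chi\phi)_{xx}=-\iint\rho\,y\,[\cA,\chi]\phi=O(e^{-c_2/T}Z).
\]
On the other hand, $(\chi\phi)_{xx}\to\phi_0''$ uniformly. By Lemma \ref{prof}, the left-hand side has modulus at least $c_3Z^2$ when $Z$ and $T$ are small enough. In that case $Z\le Ce^{-c_2/T}$.

For $\psi\in C_c^\infty(0,l)$, the function $I(t)=\int\rho y\psi\,dx$ satisfies $I(T)=I'(T)=0$ and
\[
\int_0^T|I''|\,dt\le C(Z+Z^2)\|\psi\|_{H^4}.
\]
This bounds $\|\rho y^0\|_{H^{-4}}$ by $CZ$. Decreasing $c$ and $T_0$ gives the theorem.
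\end{proof}

\begin{Cor}
Under the hypotheses of Theorem \ref{gap}, let $T\le T_0$. Suppose that a continuous map $\mathcal U$, from the ball of radius $r$ about $0$ in $\cX_1$ to $L^2(0,T)$, satisfies $\mathcal U(0)=0$, and that $\mathcal U(z)$ steers each $z$ to $0$ in time $T$. Then $r\le Ce^{-c/T}$.
\end{Cor}

\begin{proof}
Along the segment of data $(b\Phi_1,0)$ contained in the ball, $Z$ is continuous in $b$ and vanishes at $b=0$. It cannot cross the gap of Theorem \ref{gap}. Hence $|b|\,\|\rho\Phi_1\|_{H^{-4}}\le e^{-c/T}$ on the whole segment.
\end{proof}

\begin{Rem}\rm
The corollary assumes no bound on the controls. The obstruction is nonlinear, since for $f=0$ there is a continuous linear null-control law on the whole space. We do not know whether short trajectories to rest with $Z\ge c$ exist for $f(y)=y^2$. So we do not decide whether Theorem \ref{main}, which requires no continuity, fails in degree two.
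\end{Rem}

\end{document}
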